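\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,{\rm d}}

\title{Identification of a strongly passive nonlinear law with memory from boundary measurements on a homogeneous slab}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
We study a homogeneous slab, initially at rest and of known heat capacity or density, in which the flux or stress is an unknown \emph{nonlinear} functional of the history of the gradient. This constitutive law is assumed to be time invariant, maximal monotone and incrementally passive, with a lower bound on the dissipation that every nonzero positive real kernel satisfies. It need not be differentiable or single valued. Our main result is that the responses at the two faces to all smooth loads, observed for $0<t<T$, determine the whole law on $(0,T)$. Under an additional estimate, modelled on \emph{Abel kernels,} we also give a \emph{linear algorithm:} two boundary measurements yield the gradient history that the law assigns to a prescribed smooth flux history, with a H\"older rate of convergence.

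\section{Introduction}

Heat conduction and wave motion in a homogeneous slab with memory are governed by the system
\begin{equation}\label{system}
\theta'(x,t)=\sigma_x(x,t),\qquad \sigma(x,\cdot)=\F\big(\theta_x(x,\cdot)\big),\qquad 0<x<L,\quad t>0 .
\end{equation}
The prime is the time derivative, and the slab is at rest for $t\le0$. In the thermal case $\theta$ is the temperature and $-\sigma$ is the flux. In mechanics $\theta$ is the velocity, $\theta_x$ the strain rate and $\sigma$ the stress. These functions take values in $\mathbb R^m$, so that compression and shear may be coupled. The heat capacity, or the density, is known and equal to $1$. The \emph{constitutive law} $\F$ acts on entire histories.

If $\F(g)=N*g$ is the convolution with a relaxation kernel, then~(\ref{system}) is the equation studied by Avdonin and Pandolfi~\cite{AP}, who identify a weakly singular $N$ from two boundary measurements. However, a convolution is only the linear approximation of the functionals that arise in the theory of materials with memory~\cite{GP}. Real materials yield, creep nonlinearly and show hysteresis, and the form of their law is seldom known beforehand. So we ask whether boundary measurements determine $\F$ itself.

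The obstacle is inertia. At a face we can measure $\sigma$ and $\theta$, while $\F$ relates $\sigma$ to $\theta_x$. This gradient is not uniform across the slab, and its profile depends on the unknown law.

We prove that, under conditions {\bf a)--c)} below, \emph{the boundary responses on $(0,T)$ determine $\F$ on $(0,T)$,} for every $T>0$ (Theorem~\ref{main}). If {\bf d)} holds too, the missing gradient is the limit of a difference quotient of two boundary records (Theorem~\ref{algo}).

Fix $\mu>0$ and put
\[
\la u,v\ra_T=\int_0^Te^{-2\mu t}u(t)\cdot v(t)\dd t,\qquad \|u\|_T^2=\la u,u\ra_T .
\]
The index is omitted when $T=+\infty$. Let $H$ be the Hilbert space of the functions with $\|u\|<+\infty$, extended by zero to $t<0$. We use the operators
\[
S_\tau u(t)=u(t-\tau),\qquad Ju(t)=\int_0^tu(s)\dd s,\qquad D=J^{-1},\qquad D_\tau=\frac{1-S_\tau}{\tau}
\]
($\tau>0$) and the norms
\[
|u|_s^2=\frac1{2\pi}\int_{-\infty}^{+\infty}|\lambda|^{2s}|\hat u(\lambda)|^2\dd\xi,\qquad \lambda=\mu+i\xi,
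\]
where $\hat u$ is the Laplace transform. For $s\ge0$ let $V_s=\{u\in H:|u|_s<+\infty\}$. Then $V_1$ is the domain of $D$, $|u|_1=\|Du\|$ and $|u|_{-1}=\|Ju\|$. Integration by parts and Fatou's lemma give, respectively,
\begin{equation}\label{facts}
\la Du,u\ra_T\ge\mu\|u\|_T^2,\qquad |D_\tau u|_{s-1}\le|u|_s=\lim_{\tau\to0}|D_\tau u|_{s-1},
\end{equation}
where the limit may be infinite.

We identify a law with its graph, a set $\F\subset H\times H$ of pairs $(g,\sigma)$. The prefix $\delta$ always denotes the difference of the two objects that are being compared.

\medskip
\noindent{\bf\underline{Assumption}:} The law is \emph{strongly passive,} by which we mean:
\begin{itemize}
\item[\bf a)] $(0,0)\in\F$, and $(g,\sigma)\in\F$ implies $(S_\tau g,S_\tau\sigma)\in\F$ for every $\tau>0$;
\item[\bf b)] there is $c>0$ such that any two pairs of $\F$ satisfy
\[
\la\delta g,\delta\sigma\ra_T\ge c\,\|J\delta g\|_T^2\qquad(0<T\le+\infty);
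\]
\item[\bf c)] every element of $H$ has the form $g+\sigma$ with $(g,\sigma)\in\F$.
\end{itemize}
For the algorithm, and only there, we also require:
\begin{itemize}
\item[\bf d)] there is $\gamma\in[0,1)$ such that any two pairs of $\F$ satisfy
\[
\la\delta g,\delta\sigma\ra\ge c\,\big(|\delta g|_{-r}^2+|\delta\sigma|_r^2\big),\qquad r=\gamma/2 .
\]
\end{itemize}
Given {\bf b)}, condition {\bf c)} says that $\F$ is maximal monotone (Minty's theorem). It is automatic when $\F$ is a continuous map defined on all of $H$, see~\cite[Ch.~II]{Brezis}.

\begin{Remark}{\rm
The following examples show the scope of the assumptions.
\begin{itemize}
\item \emph{Linear laws.} Let $N\ne0$ be a scalar kernel such that $\int_0^t|N|$ grows at most polynomially and ${\rm Re}\,\hat N\ge0$ in the right half plane. Harnack's inequality gives ${\rm Re}\,\hat N(\lambda)\ge c|\lambda|^{-2}$ for ${\rm Re}\,\lambda=\mu$. Parseval's identity, applied to $\delta g$ truncated at $T$, then shows that $\sigma=N*g$ is strongly passive for every $\mu$. This covers elasticity (constant $N$), Prony sums and Abel kernels. The kernels of~\cite{AP} have $\hat N(\lambda)=\lambda^{-\gamma}(\alpha+o(1))$ at infinity, with $\alpha>0$ and $0<\gamma<1$. They satisfy {\bf d)} for large $\mu$.

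\item \emph{Friction and plasticity.} Let $N$ be as above and let $\beta_0,\dots,\beta_k$ be maximal monotone graphs in $\mathbb R^m$ with $0\in\beta_i(0)$. Consider
\begin{gather*}
\sigma=N*g+s_0+\dots+s_k,\qquad s_0(t)\in\beta_0(g(t)),\\
s_i'+\beta_i(s_i)\ni g,\quad s_i(0)=0\qquad(1\le i\le k).
\end{gather*}
Each $s_i$ gives a nonnegative contribution to {\bf b)}. Condition {\bf c)} holds since all the terms except $s_0$ are monotone Lipschitz functions of $g$~\cite[Lemme~2.4]{Brezis}. Elastoplasticity with linear kinematic hardening is of this form.

\item \emph{Viscoplasticity.} Let $m=1$ and $\sigma=N*(g-\psi(\sigma))$, where $\psi$ is Lipschitz, nondecreasing and $\psi(0)=0$. We have $\la\delta\psi(\sigma),\delta\sigma\ra_T\ge c\|\delta\psi(\sigma)\|_T^2$, so that {\bf b)} is inherited from $N$, and so is {\bf d)} when $N$ satisfies it. The contraction principle gives {\bf c)} for large $\mu$.

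\item \emph{Nonlinear hereditary integrals with viscosity.} Let $\sigma=\eta g+\phi_0(Jg)+K*\phi_1(Jg)$, where $\eta>0$, $K\in L^1(0,+\infty)$, and the $\phi_i$ are Lipschitz and vanish at $0$. The last two terms have Lipschitz constant $O(1/\mu)$, so {\bf a)--d)} hold with $\gamma=0$ for large $\mu$.

\item We do not cover perfect plasticity without hardening, degenerate power laws, or nonlinear elasticity without viscosity. Also,~(\ref{system}) involves only gradients in the direction normal to the slab.
\end{itemize}
}\end{Remark}

\section{Comments and references}

For linear laws, identification means the recovery of a kernel, and there is a large literature. Laplace transform methods are used in~\cite{JW}, and weakly singular kernels are studied in~\cite{Janno,SSV}. The reduction to a linear deconvolution problem is due to Pandolfi~\cite{P} for smooth kernels and to Avdonin and Pandolfi~\cite{AP} for singular ones. One of their two measurements needs a specially prepared initial state. Avdonin, Ivanov and Wang~\cite{AIW} prove, for regular kernels, that a boundary response on $(0,T)$ determines the kernel on $(0,T)$. Theorem~\ref{main} is a nonlinear statement of the same type. For linear kernels that depend on the position, see~\cite{CHS,GS}.

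In the nonlinear results that we know, the structure of the law is given and a few functions in it are unknown. The closest one is by Grasselli~\cite{Grasselli}, who recovers the relaxation kernel of a nonlinear viscoelastic string on a small time interval. Nonlinear elastic parameters, without memory, are recovered in~\cite{JK}. General history dependent laws are approximated by machine learning, see for instance~\cite{RCSB}, starting from the relation between strain and stress histories. In dynamic testing that relation is usually obtained by taking a specimen so thin that its state is almost uniform~\cite{Kolsky}. Here the thickness is fixed and arbitrary. We know of no earlier theorem in which boundary data determine a general nonlinear and nonsmooth functional of the history in the principal part of the equation.

Several of our tools are borrowed. Nonlinear laws with memory are treated in exponentially weighted spaces in~\cite{MP}. Condition {\bf b)} is a nonlinear version of the strong positivity of kernels~\cite{NS}. Boundary value problems of second order with a maximal monotone operator go back to Barbu~\cite{Barbu}, and our existence proof uses the standard methods of that theory. The fact that a homogeneous half space is unchanged by adding a layer of the same material is Ambartsumian's invariance principle~\cite{Chandra}. The averaging in Lemma~\ref{midpoint} is related to the transportation formula for monotone operators~\cite{BSS}.

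Since $\F$ is not differentiable, we cannot linearize. The main new step is a probabilistic substitute. If two materials have the same response, we stack thin layers of them at random. The state at a given depth then turns out to be independent of the deeper layers. This makes its fluctuations smaller than those of a sum of independent terms, which is possible only if the two materials have the same gradient under the same stress.

\section{The measurements and the algorithm}

A measurement consists in applying an \emph{input} $f=(f_0,f_L)$ and recording the \emph{response} $\R f$:
\[
\sigma(0,\cdot)=f_0,\quad\sigma(L,\cdot)=f_L,\qquad \R f=\big(\theta(0,\cdot),\theta(L,\cdot)\big).
\]
We allow $L=+\infty$, and then the second components are absent. Spaces and norms of pairs are understood componentwise. We show in Section~\ref{sec:solution} that $\R f$ is well defined for $f\in V_2$, and that its values on $(0,T)$ depend only on those of $f$. Let $\F|_T$ be the set of the restrictions to $(0,T)$ of the pairs of $\F$.

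\begin{Theorem}\label{main}
Let $0<L\le+\infty$ and $0<T<+\infty$. Let $\F_1$ and $\F_2$ satisfy {\bf a)--c)} with the same $\mu$, and let $\R_1$, $\R_2$ be the responses of the corresponding slabs of thickness $L$. The following properties are equivalent:
\begin{enumerate}
\item $\R_1f=\R_2f$ on $(0,T)$ for every input $f\in C_c^\infty(0,+\infty)$;
\item $\F_1|_T=\F_2|_T$.
\end{enumerate}
\end{Theorem}

The proof, in Section~\ref{sec:ident}, is not constructive. Our algorithm is as follows. Let $L<+\infty$ and choose a small $h>0$.
\begin{enumerate}
\item Apply an input $f$ and record $y=\R f$.
\item Starting again from rest, apply the input
\begin{equation}\label{second}
\tilde f(t)=f(t)+y(t)-y(t-h)
\end{equation}
and record $\tilde y=\R\tilde f$.
\end{enumerate}
The output of the algorithm is $(\tilde y-y)/h$.

The formal reason is that a solution of~(\ref{system}) remains a solution when $x$ is replaced by $x+h$. To first order, this changes the input by $h\sigma_x=hy'$, which is known from the first record, and it changes the response by $h\theta_x$. So the second measurement imitates a small translation of the slab. The Appendix proves the following precise statement.

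\begin{Theorem}\label{algo}
Let $L<+\infty$, let $\F$ satisfy {\bf a)--d)} and put $\kappa=(1-\gamma)/4$. For every $f\in V_2$ there is a unique $b=(b_0,b_L)$ such that $(b_0,f_0)$ and $(b_L,f_L)$ belong to $\F$. The record $\tilde y$ is well defined and
\[
\left|\frac{\tilde y-y}{h}-b\right|_{-\gamma/2}\le C\,h^{\kappa}\,|f|_2,\qquad 0<h\le\min\{1,L/2\},
\]
where $C$ depends only on $\mu$, $c$, $\gamma$ and $L$.
\end{Theorem}

We add three observations.
\begin{enumerate}
\item Two measurements give one pair of $\F$ at each face, and $f_0\in V_2$ is arbitrary. The other pairs of $\F$ are limits of these, since {\bf d)} gives $\sigma\in V_r$ and $|\delta g|_{-r}\le c^{-1}|\delta\sigma|_r$, and $V_2$ is dense in $V_r$.
\item The output on $(0,T)$ uses only the records on $(0,T)$. Its primitive converges in $L^2(0,T)$ to the strain $Jb$. By Lemma~\ref{trace} below, $\R$ extends to a Lipschitz map on $H$. So errors of norm $\epsilon$ in the records add at most $C\epsilon/h$ to the estimate, and the choice $h=\epsilon^{1/(1+\kappa)}$ gives the error $O(\epsilon^{\kappa/(1+\kappa)})$.
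\item For the kernels of~\cite{AP} the map $\R$ is linear, and the limit $h\to0$ gives $b=\R(y')$. Then $N*b_0=f_0$ is a deconvolution problem for $N$, obtained without preparing an initial state.
\end{enumerate}

\section{The solution and the response}\label{sec:solution}

The proof of Theorem~\ref{main} needs bodies made of two materials. Let $\F_1$, $\F_2$ satisfy {\bf a)--c)} with the same $\mu$ and $c$. A \emph{medium} on $(0,L)$, $L\le+\infty$, is a pair of step functions $p_1$, $p_2$ with values in $\{0,\frac12,1\}$ and $p_1+p_2=1$. We regard $\theta$ and $\sigma$ as functions of $x$ with values in $H$.

A \emph{process} in the medium consists of $\theta\in L^2(0,L;V_1)$, $g_1,g_2\in L^2(0,L;H)$ and a function $\sigma$. We require that $\theta$ and $\sigma$ are absolutely continuous on bounded intervals and that, for almost every $x$,
\begin{equation}\label{process}
\sigma_x=D\theta,\qquad\theta_x=p_1g_1+p_2g_2,\qquad (g_j,\sigma)\in\F_j\ \mbox{ if }p_j(x)>0 .
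\end{equation}
We put $g_j=0$ where $p_j=0$. The case $p_1\equiv1$ defines the solutions of~(\ref{system}). By {\bf a)}, the delay of a process is a process.

\begin{Lemma}\label{energy}
For two processes and $0<T\le+\infty$, let $e(x)=\la\delta\theta(x),\delta\sigma(x)\ra_T$.
\begin{enumerate}
\item On every interval where the two media coincide,
\begin{equation}\label{dissipation}
e_x\ge\mu\|\delta\theta\|_T^2+\sum_jp_j\la\delta g_j,\delta\sigma\ra_T\ge\mu\|\delta\theta\|_T^2+c\sum_jp_j\|J\delta g_j\|_T^2 .
\end{equation}
\item If $L=+\infty$ then, for any two media and every $\ell>0$, we have $\liminf_{k\to+\infty}|e(k\ell)|=0$, where $k$ is an integer.
\end{enumerate}
\end{Lemma}

\Proof The first statement follows from~(\ref{process}), (\ref{facts}) and {\bf b)}. For the second, $\delta\theta\in H^1(0,+\infty;H)$ implies $\sum_k\|\delta\theta(k\ell)\|^2<+\infty$, hence $\liminf k\|\delta\theta(k\ell)\|^2=0$. Moreover $\|\delta\sigma(x)\|\le C(1+\sqrt x)$, because $\delta\sigma_x$ is square integrable.\EndProof

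In particular, two processes in the same medium whose inputs agree on $(0,T)$ coincide for $t<T$.

For existence we use the following result of~\cite{BCP}.

\medskip
\noindent\emph{Closure property.} Let $A$ be maximal monotone in a Hilbert space. If $(u_n,v_n)\in A$ converges weakly to $(u,v)$ and $\limsup_{n,k}\la u_n-u_k,v_n-v_k\ra\le0$, then $(u,v)\in A$.
\medskip

We apply it to the pointwise extension of $\F_j$ to $L^2(\Omega;H)$, $\Omega$ a bounded measurable set. This extension is maximal monotone, since the resolvent of $\F_j$ is Lipschitz.

\begin{Theorem}\label{existence}
In every medium and for every input $f\in V_2$ there is a unique process, and
\begin{equation}\label{apriori}
\int_0^L\big(\|D\theta\|^2+\|g_1\|^2+\|g_2\|^2\big)\dd x\le C|f|_2^2 .
\end{equation}
The constant depends only on $\mu$, $c$ and $\min\{L,1\}$.
\end{Theorem}

\Proof Let first $L<+\infty$ and $0<\epsilon\le1$. Define $g=G_j^\epsilon\sigma$ by $(g,\sigma-\epsilon g)\in\F_j$. This is the Yosida approximation of $\F_j^{-1}$. It is defined on $H$, is Lipschitz, commutes with the delays and satisfies the inequality in {\bf b)}. By~(\ref{facts}),
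\[
\la(J+\epsilon)v,v\ra\ge\mu\|Jv\|^2+\epsilon\|v\|^2 .
\]
We look for $\sigma\in H^1(0,L;H)$, with boundary values $f$, such that
\[
\int_0^L\Big(\la(J+\epsilon)\sigma_x,\phi_x\ra+\sum_jp_j\la G_j^\epsilon\sigma,\phi\ra\Big)\dd x=0\qquad\mbox{for all }\phi\in H^1_0(0,L;H).
\]
After subtraction of an affine function of $x$, this is an equation for a Lipschitz and strongly monotone operator on $H_0^1(0,L;H)$. So it has a unique solution. Put $\theta=(J+\epsilon)\sigma_x$ and, where $p_j>0$, $g_j=G_j^\epsilon\sigma$. Then $\theta_x=\sum p_jg_j$.

For two solutions with the same $\epsilon$ let $E=e(L)-e(0)$, with $T=+\infty$. The computation of Lemma~\ref{energy} gives
\[
\int_0^L\Big(\|J\delta\sigma_x\|^2+\|\delta\theta\|^2+\sum_jp_j\|J\delta g_j\|^2\Big)\dd x\le CE .
\]
The left side controls $J\delta\theta$ in $H^1(0,L;H)$. Hence $|\delta\theta|_{-1}^2\le CE$ at both faces, so that $E\le C\sqrt E\,|\delta f|_1$, i.e.\ $E\le C|\delta f|_1^2$. We apply this to a solution and its delay by $\tau$, divide by $\tau^2$ and use~(\ref{facts}). We obtain~(\ref{apriori}) with $\sigma_x$ in place of $D\theta$, uniformly in $\epsilon$.

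Along a sequence $\epsilon\to0$, the functions $\sigma$ and $\theta$ converge weakly in $H^1(0,L;H)$, and $g_j$ converges weakly in $L^2(0,L;H)$. The limit satisfies the boundary conditions, (\ref{apriori}) and the two linear equations in~(\ref{process}). Now compare the solutions with the same input and parameters $\epsilon$, $\epsilon'$, and put $s_j=\sigma-\epsilon g_j$ (respectively $\sigma-\epsilon'g_j$). We have $e(0)=e(L)=0$ and $\la J\delta\sigma_x,\delta\sigma_x\ra\ge0$. So the uniform bounds give
\[
\sum_j\int_0^Lp_j\la\delta g_j,\delta s_j\ra\dd x\le C(\epsilon+\epsilon').
\]
Both terms of the sum are nonnegative. The closure property gives the last condition in~(\ref{process}).

Let now $L=+\infty$. The processes on $(0,n)$ with input $(f_0,0)$ satisfy~(\ref{apriori}) uniformly in $n\ge1$, and therefore $\|\sigma(x)\|\le C(1+\sqrt x)$. Compare those of lengths $n$ and $n'\ge n$. The function $e$ is nondecreasing on $(0,n)$ and $e(0)=0$. For $1\le a<n$ this gives
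\[
e(a)^2\log\frac na\le\int_a^n\frac{e(x)^2}{x}\dd x\le C\int_a^n\|\delta\theta\|^2\dd x\le C .
\]
Thus $\int_0^ap_j\la\delta g_j,\delta\sigma\ra\dd x\le e(a)\to0$ as $n\to+\infty$. We take a subsequence which converges weakly on every bounded interval, and apply the closure property again.\EndProof

\section{The identification of the law}\label{sec:ident}

Here we prove Theorem~\ref{main}. If $\F_1|_T=\F_2|_T$, then~(\ref{dissipation}) also holds between a process of the first material and one of the second. Hence the responses agree on $(0,T)$. From now on we assume that the responses agree, and we prove that $\F_1|_T=\F_2|_T$.

We call two pairs of $H\times H$ \emph{compatible} if their difference $(\delta u,\delta v)$ satisfies $\la\delta u,\delta v\ra_T\ge0$. Two sets are compatible if every pair of the first is compatible with every pair of the second. The next lemma passes from smooth inputs to arbitrary ones.

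\begin{Lemma}\label{midpoint}
Let $A_1,A_2\subset H\times H$ be invariant under delays. Suppose that for every $f\in C_c^\infty(0,+\infty)$ there are pairs $(u^n,v^n)$, each compatible with both $A_1$ and $A_2$, such that
\[
(1+\|u^n\|_T)\,\|v^n-f\|_T\to0 .
\]
Then $A_1$ and $A_2$ are compatible.
\end{Lemma}

\Proof Let $(u_j,v_j)\in A_j$. Take $\rho\in C_c^\infty(0,\eta)$, nonnegative and of integral $1$, and put
\[
(\bar u_j,\bar v_j)=\int\rho(\tau)(S_\tau u_j,S_\tau v_j)\dd\tau,\qquad m_j=\int\rho(\tau)\la S_\tau u_j,S_\tau v_j\ra_T\dd\tau .
\]
The functions $\bar v_j$ are smooth and vanish near $t=0$. So we can choose $f\in C_c^\infty(0,+\infty)$ equal to $(\bar v_1+\bar v_2)/2$ on $(0,T)$. We average the inequalities $\la S_\tau u_j-u^n,S_\tau v_j-v^n\ra_T\ge0$ with the weight $\rho$ and add them for $j=1,2$:
\[
m_1+m_2-\la\bar u_1+\bar u_2,v^n\ra_T+2\la u^n,v^n-f\ra_T\ge0 .
\]
Let $n\to+\infty$ and then $\eta\to0$. The result is
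\[
0\le\la u_1,v_1\ra_T+\la u_2,v_2\ra_T-\tfrac12\la u_1+u_2,v_1+v_2\ra_T=\tfrac12\la u_1-u_2,v_1-v_2\ra_T,
\]
which is the claim.\EndProof

\subsection{Laminates}

A \emph{laminate} is a medium on $(0,+\infty)$ made of finitely many layers of the two pure materials, the last layer being unbounded. For a laminate $\omega$ let
\[
M_\omega=\big\{(-\theta(0),\sigma(0)):\ \mbox{$\theta,\sigma$ belong to a process in $\omega$}\big\}.
\]
We write $M_1$, $M_2$ for the two homogeneous half lines. Each $M_\omega$ is invariant under delays. It is compatible with itself by Lemma~\ref{energy}. By Theorem~\ref{existence}, every $f\in C_c^\infty(0,+\infty)$ is the second component of one of its pairs. So Lemma~\ref{midpoint}, used with a constant sequence, shows that \emph{compatibility is transitive among the sets $M_\omega$.}

\begin{Lemma}\label{invisible}
Any two sets $M_\omega$ are compatible. If two laminates coincide on $(0,a)$ and have the same input, then their stresses $\sigma(a)$ coincide on $(0,T)$.
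\end{Lemma}

\Proof We begin with $M_1$ and $M_2$. If $L=+\infty$, then for $f\in C_c^\infty(0,+\infty)$ the pair $(-\R_1f,f)\in M_1$ agrees on $(0,T)$ with a pair of $M_2$. So it is compatible with both sets, and Lemma~\ref{midpoint} applies.

If $L<+\infty$, we use the same argument, with $\mathbb R^{2m}$ in place of $\mathbb R^m$, for the sets of the boundary values
\[
\big((-\theta(0),\theta(L)),\,(\sigma(0),\sigma(L))\big)
\]
of all the processes in the two slabs. It shows that $e(0)\le e(L)$ whenever a process of the first slab is compared with a process of the second. Now compare two processes in the two homogeneous half lines. Their restrictions to $(kL,(k+1)L)$ are translates of processes in the slabs. Hence the sequence $e(kL)$ is nondecreasing, and Lemma~\ref{energy} gives $e(0)\le0$. Thus $M_1$ and $M_2$ are compatible in this case too.

We prove by induction on the number of layers that $M_\omega$ is compatible with $M_1$ and $M_2$. Let $\omega$ consist of a layer $(0,\ell)$ of material $j$ followed by a laminate $\omega'$. Compare a process in $\omega$ with a process in the half line of material $j$. Since $M_{\omega'}$ is compatible with $M_j$, we have $e(\ell)\le0$. By~(\ref{dissipation}), $e(0)\le e(\ell)$. So $M_\omega$ is compatible with $M_j$. Transitivity completes the induction and gives the first statement.

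In the second statement we have $e(0)=0$, and $e(a)\le0$ by the first one. Then~(\ref{dissipation}) gives $\delta\theta=0$ on $(0,a)\times(0,T)$. Hence $\delta\sigma(a)=\int_0^aD\delta\theta\dd x$ vanishes on $(0,T)$.\EndProof

\subsection{Random layers}

Fix $f\in C_c^\infty(0,+\infty)$. Let $(\theta,\sigma,g_1,g_2)$ be the process with input $f$ in the following medium on the half line:
\[
p_1=p_2=\tfrac12\ \mbox{ on }(0,1),\qquad p_1=1\ \mbox{ on }(1,+\infty).
\]

\begin{Lemma}\label{random}
We have $g_1=g_2$ almost everywhere in $(0,1)\times(0,T)$.
\end{Lemma}

\Proof Let $d=(g_1-g_2)/2\in L^2(0,1;H)$. For an integer $n\ge1$ put $h=1/n$, $x_k=kh$ and $I_k=(x_{k-1},x_k)$. Let $\omega_1,\dots,\omega_n$ be independent symmetric signs, and let $\E$ denote the expectation. We fill $I_k$ with material $1$ if $\omega_k=1$ and with material $2$ otherwise, and we fill $(1,+\infty)$ with material $1$. Let $\theta^\omega,\sigma^\omega$ be the process with input $f$ in this laminate, and let $j(x)$ be the material at $x$. Put
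\[
u=\theta^\omega-\theta,\qquad v=\sigma^\omega-\sigma,\qquad w=\theta^\omega_x-g_{j(x)} .
\]
Then $v(0)=0$, $v_x=Du$ and
\begin{equation}\label{ux}
u_x=w+\omega_kd\ \mbox{ on }I_k,\qquad u_x=w\ \mbox{ on }(1,+\infty).
\end{equation}
By~(\ref{apriori}), $\int_0^1\|Du\|^2\dd x\le C$, where $C$ is independent of $n$ and of the signs.

Both $(\theta^\omega_x,\sigma^\omega)$ and $(g_{j(x)},\sigma)$ belong to $\F_{j(x)}$, so that $\la w,v\ra_T\ge c\|Jw\|_T^2$. We integrate the derivative of $\la u,v\ra_T$ with respect to $x$ and use the second part of Lemma~\ref{energy}. This gives
\begin{equation}\label{W}
W:=\int_0^1\big(\mu\|u\|_T^2+c\|Jw\|_T^2\big)\dd x\le-\sum_{k=1}^n\omega_k\int_{I_k}\la d(x),v(x)\ra_T\dd x .
\end{equation}
We first prove that
\begin{equation}\label{small}
\E W=o(h)\qquad(h\to0).
\end{equation}
By Lemma~\ref{invisible}, the restriction of $v(x_{k-1})$ to $(0,T)$ depends only on $\omega_1,\dots,\omega_{k-1}$. Therefore $\E\big[\omega_k\la d(x),v(x_{k-1})\ra_T\big]=0$. In the expectation of~(\ref{W}) we may thus replace $v(x)$ by $v(x)-v(x_{k-1})=\int_{x_{k-1}}^xDu(z)\dd z$, and we find
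\[
\E W\le\E\sum_{k=1}^n\int_{I_k}\int_{I_k}\big|\la d(x),Du(z)\ra_T\big|\dd z\dd x .
\]
The function $d$ does not depend on $n$. Given $\eta>0$, write $d=d_0+d_1$ with $d_0\in C_c^\infty((0,1)\times(0,T))$ and $\int_0^1\|d_1\|_T^2\dd x\le\eta^2$. Integration by parts in time gives $\la d_0,Du\ra_T=\la D^*d_0,u\ra_T$, where $D^*\phi=2\mu\phi-\phi'$. For nonnegative functions $A$, $B$ the Schwarz inequality gives
\[
\sum_k\int_{I_k}A\dd x\int_{I_k}B\dd z\le h\,\|A\|_{L^2(0,1)}\|B\|_{L^2(0,1)} .
\]
We use it for $A=\|d_1\|_T$, $B=\|Du\|_T$ and for $A=\|D^*d_0\|_T$, $B=\|u\|_T$:
\[
\E W\le Ch\eta+C_\eta h\,(\E W)^{1/2}\le Ch\eta+\tfrac12C_\eta^2h^2+\tfrac12\E W .
\]
Here $C$ does not depend on $\eta$, and neither constant depends on $h$. So $\limsup h^{-1}\E W\le2C\eta$ for every $\eta$, which is~(\ref{small}).

Now we bound the fluctuations from below. Let $\phi\in C_c^\infty((0,1)\times(0,T))$ and
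\[
F(x)=\la d(x),\phi(x)\ra_T,\qquad X=\sum_{k=1}^n\omega_k\int_{I_k}F\dd x .
\]
By~(\ref{ux}),
\[
X=\int_0^1\la u_x-w,\phi\ra_T\dd x=-\int_0^1\big(\la u,\phi_x\ra_T+\la Jw,D^*\phi\ra_T\big)\dd x ,
\]
so that $\E X^2\le C_\phi\,\E W=o(h)$. On the other hand the signs are independent, and the averages of $F$ on the intervals $I_k$ converge to $F$ in $L^2(0,1)$. Hence
\[
\frac1h\,\E X^2=\frac1h\sum_{k=1}^n\Big(\int_{I_k}F\dd x\Big)^2\longrightarrow\int_0^1F^2\dd x .
\]
It follows that $F=0$ for every $\phi$, i.e.\ $d=0$ on $(0,1)\times(0,T)$.\EndProof

We can now finish the proof of Theorem~\ref{main}. By Lemma~\ref{random} and {\bf b)}, for almost every $x\in(0,1)$ the pair $(g_1(x),\sigma(x))$ is compatible with both $\F_1$ and $\F_2$. Since $\|g_1\|^2$ is integrable, there is a sequence $z_n\to0$ of such points with $z_n\|g_1(z_n)\|^2\to0$. Also $\|\sigma(z_n)-f\|\le C\sqrt{z_n}$. Therefore
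\[
(1+\|g_1(z_n)\|)\,\|\sigma(z_n)-f\|\to0 .
\]
The input $f$ was arbitrary, so Lemma~\ref{midpoint} shows that $\F_1$ and $\F_2$ are compatible.

Given $(g,\sigma)\in\F_1$, use {\bf c)} to find $(\tilde g,\tilde\sigma)\in\F_2$ with $\tilde g+\tilde\sigma=g+\sigma$. Then
\[
0\le\la g-\tilde g,\sigma-\tilde\sigma\ra_T=-\|g-\tilde g\|_T^2,
\]
and the two pairs agree on $(0,T)$. Thus $\F_1|_T\subset\F_2|_T$. The opposite inclusion is obtained in the same way.\EndProof

\section{Appendix: justification of the algorithm}

In this section the slab is homogeneous, $L<+\infty$, and $\F$ satisfies {\bf a)--d)}. We write $g=\theta_x$, $r=\gamma/2$ and $\kappa=(1-\gamma)/4$. The condition $\gamma<1$ gives a gain of $\kappa$ time derivatives at the boundary.

\begin{Lemma}\label{trace}
Any two processes satisfy
\begin{equation}\label{lip}
\sup_x|\delta\theta(x)|_\kappa^2+\int_0^L\la\delta g,\delta\sigma\ra\dd x\le C\|\delta f\|^2 .
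\end{equation}
For every input $f\in V_1$ there is a unique process, and
\begin{equation}\label{reg}
\sup_x|\theta(x)|_{1+\kappa}^2+\int_0^L|g|_{1-r}^2\dd x\le C|f|_1^2 .
\end{equation}
The constants depend only on $\mu$, $c$, $\gamma$ and a lower bound $\ell_0>0$ for $L$.
\end{Lemma}

\Proof For almost every $\lambda$ on the line ${\rm Re}\,\lambda=\mu$, the function $U=\widehat{\delta\sigma}/\lambda$ belongs to $H^2(0,L)$, with $U_x=\widehat{\delta\theta}$ and $U_{xx}=\widehat{\delta g}$. Sobolev's inequality on an interval of length $\ell\le L$ gives, by scaling,
\[
\sup_x|U_x|^2\le C\int_0^L\big(\ell^{-3}|U|^2+\ell\,|U_{xx}|^2\big)\dd x .
\]
We choose $\ell=\ell_0(\mu/|\lambda|)^{(1+\gamma)/2}$ and multiply by $|\lambda|^{2\kappa}$:
\[
|\lambda|^{2\kappa}\sup_x|\widehat{\delta\theta}|^2\le C\int_0^L\big(|\lambda|^{\gamma}|\widehat{\delta\sigma}|^2+|\lambda|^{-\gamma}|\widehat{\delta g}|^2\big)\dd x .
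\]
Integrate along the line and use {\bf d)} and~(\ref{dissipation}) with $T=+\infty$. The left side of~(\ref{lip}) is then at most
\[
C\big(e(L)-e(0)\big)\le C\sup_x|\delta\theta(x)|_\kappa\,\|\delta f\| .
\]
This proves~(\ref{lip}). We apply it to a process and its delay by $\tau$, divide by $\tau^2$, and use {\bf d)}, (\ref{facts}) and Fatou's lemma. This gives~(\ref{reg}) for every process whose input is in $V_1$.

Finally, approximate $f\in V_1$, in the norm of $V_1$, by inputs in $V_2$. By~(\ref{reg}) the corresponding processes have a weakly convergent subsequence. By~(\ref{lip}) and the closure property, the limit is a process with input $f$. Uniqueness follows from Lemma~\ref{energy}.\EndProof

\noindent{\bf\underline{Proof of Theorem~\ref{algo}}.}\ Put $K=|f|_2$. We first construct $b_0$; the construction of $b_L$ is the same. Define $b^\epsilon$ by $(b^\epsilon,f_0-\epsilon b^\epsilon)\in\F$. Comparing this pair with its delay, we get from {\bf b)}
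\[
c\,|D_\tau b^\epsilon|_{-1}^2\le\la D_\tau b^\epsilon,D_\tau f_0\ra\le K\,|D_\tau b^\epsilon|_{-1}.
\]
Hence $\|b^\epsilon\|\le K/c$. A weak limit $b_0$ as $\epsilon\to0$ satisfies $\|b_0\|\le K/c$, and $(b_0,f_0)\in\F$ by the closure property. It is unique by {\bf b)}.

Let $\theta,\sigma,g$ be the process of the first measurement. By~(\ref{reg}), $|y|_{1+\kappa}\le CK$. So the input~(\ref{second}), which is $\tilde f=f+hD_hy$, satisfies $|\tilde f|_1\le CK$ and $\|\tilde f-f\|\le CKh$. Hence the process $\tilde\theta,\tilde\sigma,\tilde g$ of the second measurement exists and satisfies~(\ref{reg}) with the bound $CK^2$. We claim that, for $|x-z|\le h$, each of the norms
\begin{equation}\label{four}
\begin{array}{ll}
\|D\theta(x)-D\theta(z)\|,\qquad&\|D\tilde\theta(x)-D\tilde\theta(z)\|,\\[1mm]
\|D\tilde y-Dy\|,&\|D_hy-Dy\|
\end{array}
\end{equation}
is at most $CKh^\kappa$.

Indeed, (\ref{reg}) bounds $\theta(x)-\theta(z)$ by $CKh^{1/2}$ in $V_{1-r}$ and by $CK$ in $V_{1+\kappa}$. H\"older's inequality then bounds it by $CKh^{\kappa/(2\kappa+2r)}$ in $V_1$, and $2\kappa+2r=(1+\gamma)/2<1$. The same holds for $\tilde\theta$. Next, $|\tilde y-y|_\kappa\le CKh$ by~(\ref{lip}) and $|\tilde y-y|_{1+\kappa}\le CK$, so that $|\tilde y-y|_1\le CKh^\kappa$. The last norm in~(\ref{four}) is estimated by means of $|(1-e^{-h\lambda})/h-\lambda|\le2h^\kappa|\lambda|^{1+\kappa}$.

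On the interval $(0,L-h)$ we compare the second process at $x$ with the first process at $x+h$. Both are processes there, because the slab is homogeneous. The differences of their inputs are
\begin{align*}
\tilde\sigma(0)-\sigma(h)&=hD_hy_0-\int_0^hD\theta\dd x,\\
\tilde\sigma(L-h)-\sigma(L)&=hD_hy_L-\int_{L-h}^LD\tilde\theta\dd x .
\end{align*}
By~(\ref{four}) their norms are at most $CKh^{1+\kappa}$. By~(\ref{lip}) the same bound holds for $\tilde\theta(0)-\theta(h)$ and $\tilde\theta(L-h)-\theta(L)$. After division by $h$ this reads
\begin{equation}\label{means}
\Big\|\frac{\tilde y_0-y_0}h-\frac1h\int_0^hg\dd x\Big\|+\Big\|\frac{\tilde y_L-y_L}h-\frac1h\int_{L-h}^L\tilde g\dd x\Big\|\le CKh^\kappa .
\end{equation}

It remains to compare the two mean values with $b$. For $0<x<h$ we have $\|\sigma(x)-f_0\|\le CKh$, by~(\ref{reg}). So {\bf d)} gives $|g(x)-b_0|_{-r}^2\le CKh\,\|g(x)-b_0\|$, and
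\[
\Big|\frac1h\int_0^hg\dd x-b_0\Big|_{-r}^2\le CK\int_0^h\|g-b_0\|\dd x\le CK^2h^{1/2}.
\]
For $L-h<x<L$ we have $\|\tilde\sigma(x)-f_L\|\le CKh$, which gives the same estimate for $\tilde g$ and $b_L$. Since $\kappa\le1/4$, these two estimates and~(\ref{means}) prove the theorem.\EndProof

\end{document}
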